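# The Robust Lasso on a Typical Support: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the average case prediction bound of Minsker and Shen for the Lasso with corrupted measurements and correlated design. We replace the analysis of random submatrices by one elementary lemma: an incoherent matrix satisfies the compatibility condition on most supports. Random signs are not needed. We also show that the original bound is false in part of its stated range. Our version has an extra factor, which is at most 2 whenever the original bound improves on the usual Lasso rate, and which is necessary in general up to logarithms.

*Keywords:* Lasso, incoherence, robustness, compatibility condition, symmetrization

## 1. Introduction

Consider the observations $Y=X\beta_*+\sqrt n\,\theta_*+\xi$, where $X\in\mathbb R^{n\times p}$, $n,p\ge2$, is a fixed matrix with centered columns of length $\sqrt n$. The regression vector $\beta_*$ has support $\mathcal S$ of size $s$, and the outlier vector $\theta_*$ has support $\mathcal O$ of size $o$. The noise satisfies $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, with $\sigma>0$. This covers independent sub-Gaussian coordinates with parameter $\sigma$, whether or not they are set to zero on $\mathcal O$. The robust Lasso is

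$$(\hat\beta,\hat\theta)\in\arg\min_{\beta,\theta}\ \frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|^2+\lambda(\|\beta\|_1+\|\theta\|_1),\tag{1}$$

and its prediction risk is $\mathcal R=\frac1n\|X(\hat\beta-\beta_*)\|^2$. Put

$$m=\max_{i,j}\frac{|X_{ij}|}{\sqrt n},\qquad \lambda_0=4\sigma\sqrt{\frac{2\log(pn)}n}.$$

Bounds on $\mathcal R$ that hold for all supports rest on restricted eigenvalue or compatibility conditions [1, 6, 14]. In the absence of outliers, Candès and Plan [2] showed that small coherence suffices for most supports and signs. Minsker and Shen [11] carried this point of view over to (1). Their main result, Theorem 2.2, asserts that for $\lambda\ge\lambda_0$, with high probability,

$$\mathcal R\le C\lambda^2\Big(s+\big(m(s+o)^2\wedge o\big)\Big).\tag{2}$$

(It is printed with $\sigma^2\log(p)/n$ in place of $\lambda^2$, and with $\sigma=1$ in the threshold. Since $\hat\beta=0$ for large $\lambda$, that form presupposes $\lambda\asymp\lambda_0$. The two forms then agree when $\log n=O(\log p)$; the proofs in [11] use $n\le p$.)

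The argument in [11] passes from a two-block sampling scheme to Poisson sampling. It then applies the random submatrix bounds of Ruetz and Schnass [12], which extend those of Tropp [13], and verifies the dual conditions of [2]. Two points are left unresolved there. The estimate of order $(s+o)\lambda^2$ concerns the joint fit $X\hat\beta+\sqrt n\hat\theta$, so it does not give the second entry of the minimum in (2). The derivation of the first entry uses, after display (71), an inequality of the form $2|\langle u,v\rangle|\le\|u+v\|^2$, which fails for $v=-u\neq0$.

Our **main goal** is *to prove the valid part of (2) by a short elementary argument, and to show that the rest cannot be proved.* We obtain (2) with an extra factor $1+m(s+o)$, and give examples in which (2) itself fails. The proof uses no matrix concentration, Poissonization or inverse Gram matrices.

Its probabilistic content is Lemma A.1, which rests on the classical symmetrization and contraction arguments [9]. The closest precedent we know is the work of Chen, Zhang, Ji, Dong and Liu on noiseless basis pursuit. In [3] they bound the $\ell_1$ mass that null vectors of a subsampled unitary matrix can place on a random support. They do so by Gaussian comparison and by approximating a sparse random vector from the row space. In [4, Lemma 5] they use contraction for a similar purpose. Lemma A.1 follows the same principle, but uses a one-step approximation, assumes only coherence and norm bounds, and covers vectors outside the kernel.

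Earlier, Li, Oymak and Hassibi [10] treated basis pursuit with a random support and one fixed sign pattern. Chrétien and Ho [5] studied the null space property on most supports when the coherence decays polynomially in $s$. The deterministic part of our proof is the standard Lasso argument [1, 14], applied first to $(\beta,\theta)$ and then to $\beta$, as in [6, 11].

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[p]=\{1,\dots,p\}$ and $a\wedge b=\min(a,b)$. Subscripts select coordinates of a vector or columns of a matrix. Let

$$D=X/\sqrt n,\qquad M=[D\mid I_n],\qquad H=M^\top M-I_{p+n},\qquad z=\xi/\sqrt n.$$

The columns of $M$ are unit vectors, so $H$ has zero diagonal. When indexing columns of $M$, we view $\mathcal O$ as a subset of $\{p+1,\dots,p+n\}$. The letters $c,C$ denote positive absolute constants.

## 2. Main results

We work under three assumptions.

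**Assumption 2.1.** All entries of $H$ are bounded in absolute value by $\mu:=A_0/\log p$, where $0<A_0\le1/16$.

**Assumption 2.2.** Each of the sets $\mathcal S$ and $\mathcal O$ is uniformly distributed among the subsets of its size.

**Assumption 2.3.** $\sqrt{s/p}\,\|D\|+\sqrt{o/n}\le10^{-4}\sqrt{A_0/\log p}$.

The first is the coherence assumption of [11]. The second is weaker than the *generic sparse model* used there, which also requires independent uniform signs. Here the nonzero values are arbitrary, and $\mathcal S$ and $\mathcal O$ may be dependent.

The third is Assumption 2.3 of [11] with an explicit constant; the factor $\sqrt{A_0}$ is also required by condition (33) of that paper. One may always take $A_0=1/16$, which makes the constant absolute.

### 2.1. Noiseless model

The first result contains Theorem 2.1 of [11].

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold and $\xi=0$. With probability at least $1-10p^{1-1/(4A_0)}$, the pair $(\beta_*,\theta_*)$ is the only minimizer of $\|\beta\|_1+\|\theta\|_1$ subject to $Y=X\beta+\sqrt n\,\theta$.*

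### 2.2. The general model

**Theorem 2.2.** *Let Assumptions 2.1–2.3 hold and $\lambda\ge\lambda_0$. With probability at least*

$$1-10p^{1-1/(4A_0)}-2p^{1-4(\lambda/\lambda_0)^2},$$

*every solution of (1) satisfies*

$$\mathcal R\le\lambda^2\big(64s+51200\,m(s+o)^2\big),\tag{3}$$

*and the joint error $h=(\hat\beta-\beta_*,\hat\theta-\theta_*)$ satisfies*

$$\|Mh\|^2\le128(s+o)\lambda^2,\qquad\|h\|_1\le320(s+o)\lambda.\tag{4}$$

*In particular,*

$$\mathcal R\le C\big(1+m(s+o)\big)\,\lambda^2\Big(s+\big(m(s+o)^2\wedge o\big)\Big).\tag{5}$$

*If $m(s+o)\le1/1100$, then on the same event $\mathcal R\le64s\lambda^2$.*

Thus (2) holds whenever $m(s+o)$ is bounded. This includes every case in which the first entry attains the minimum, because $m(s+o)^2\le o$ forces $m(s+o)\le1$. The last assertion removes the outliers from the bound without the magnitude condition of [11, Theorem 2.4].

**Remark 2.3.** The probability is always at least $1-12p^{-3}$. For $\lambda\ge\lambda_0/(4\sqrt{A_0})$ it is at least $1-12p^{1-1/(4A_0)}$, which is the form stated in [11] with $c_3=1/4$. At $A_0=1/16$ this threshold equals $\lambda_0$.

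The threshold cannot stay at $\lambda_0$ as $A_0\to0$. Indeed, if $o=0$ and $\|z\|_\infty\le\lambda$, the normalized residual is $z-D(\hat\beta-\beta_*)$ clipped to $[-\lambda,\lambda]^n$. Optimality then gives $\sqrt{\mathcal R}\ge|\langle D_1,z\rangle|-\lambda$. Take $s=1$, $\lambda=\lambda_0$, Gaussian noise, and a Hadamard matrix without its constant column. For fixed $L\ge1$, the event $\mathcal R\ge L^2\lambda_0^2$ has probability at least $p^{-O(L^2)}$, although $1/A_0$ may be $\sqrt n/\log p$.

The next result shows that the extra factor in (5) cannot be dropped.

**Theorem 2.4.** *Let $p\to\infty$, and let $d$ be a power of two with $\log^2p\le d\le p/\log^4p$. Put*

$$n=(3(p-d)+1)d^2,\quad s=\lceil p/\log^2p\rceil,\quad o=1,\quad\sigma=1,\quad\lambda=\lambda_0.$$

*In each case below there are designs with $m\asymp1/d$, bounded $\|D\|$ and $\max_{i,j}|H_{ij}|\le\log^{-2}p$, and vectors $\beta_*,\theta_*$ from the generic sparse model, for which the stated bound holds with probability tending to one.*

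*(a) If $d\le2\log^2p$, one can take bounded i.i.d. noise and nonzero coefficients of one deterministic magnitude, and have $\mathcal R\ge\lambda^2s^2/\log^Cp$.*

*(b) For every $d$ as above, standard Gaussian noise and nonzero coefficients uniform on $\{\lambda,-\lambda/2\}$ give $\mathcal R\ge c\lambda^2ms^2/\log^4p$.*

For large $p$, these examples satisfy the assumptions of [11] with any fixed choice of the constants, and (2) would give $\mathcal R=O(s\lambda^2)$. Part (a) therefore refutes (2) by a factor of nearly $s$. Part (b) shows that the factor in (5) is necessary up to $\log^4p$, for $m(s+o)$ of any order between $\log^2p$ and $p/\log^4p$.

**Remark 2.5.** The bound (2) does hold with no extra factor if the error is measured in Huber's loss,

$$\min_{u\in\mathbb R^n}\big\{\|D(\hat\beta-\beta_*)+u\|^2+2\lambda\|u\|_1\big\}.$$

To see this, take $u=0$ and use (3), or take $u=\hat\theta-\theta_*$ and use (4). We do not know whether (2) holds for $\mathcal R$ under the additional assumptions that the noise is symmetric and the magnitudes are independent of the signs.

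# Supplementary Material

Sections A and B.2 together form the complete proof of Theorem 2.2.

## A. Compatibility on a random support

We use Maclaurin's inequality [8, Theorem 52]: if $x_i\ge0$ for $i\in B$ and $T$ is a uniform $t$-element subset of $B$, then $\mathbb E\prod_{i\in T}x_i\le\big(|B|^{-1}\sum_{i\in B}x_i\big)^t$.

**Lemma A.1.** *Let Assumptions 2.1–2.3 hold, let $T$ be either $\mathcal S$ or $\mathcal O$, and put $t=|T|$. With probability at least $1-5p^{1-1/(4A_0)}$,*

$$\|h_T\|_1\le\tfrac1{10}\|h\|_1+4\sqrt t\,\|Mh\|\qquad\text{for all }h\in\mathbb R^{p+n}.\tag{6}$$

*Proof.* Assume $t\ge1$, and let $B$ be the block of $p$ or $n$ indices from which $T$ is drawn. Assumption 2.3 gives

$$t\|M_B\|^2/|B|\le10^{-8}\mu.\tag{7}$$

Since $\|M_B\|\ge1$, this implies $t/(|B|-t)\le1/100$. Define

$$K=\{h:\|h\|_1+40\sqrt t\,\|Mh\|\le1\},\qquad Z=\max_{h\in K}\|h_T\|_1,\qquad\tau=8/\mu.$$

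By homogeneity, (6) says that $Z\le1/10$. Let $\varepsilon\in\mathbb R^{p+n}$ have independent uniform signs on $T$ and zeros elsewhere. These signs are auxiliary and unrelated to the signal.

*Step 1: symmetrization.* We claim that

$$\mathbb Ee^{\tau(Z-1/100)}\le\mathbb E\exp\Big(2\tau\max_{h\in K}\langle\varepsilon,h\rangle\Big).\tag{8}$$

Draw distinct indices $i_1,\dots,i_t,i'_1,\dots,i'_t$ uniformly from $B$, with $T=\{i_1,\dots,i_t\}$. For $h\in K$, the conditional mean of $\sum_l|h_{i'_l}|$ given $T$ is at most $t/(|B|-t)\le1/100$. By Jensen's inequality, the left side of (8) is at most

$$\mathbb E\exp\Big(\tau\max_{h\in K}\sum_{l=1}^t\big(|h_{i_l}|-|h_{i'_l}|\big)\Big).$$

Exchanging $i_l$ and $i'_l$ preserves the law of the sample, so we may multiply the summands by independent uniform signs. The maximum is then at most the sum of two identically distributed maxima, one for each half of the sample. The Cauchy–Schwarz inequality gives the upper bound

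$$\mathbb E\exp\Big(2\tau\max_{h\in K}\sum_{i\in T}\varepsilon_i|h_i|\Big).$$

It remains to remove the absolute values. For continuous functions $a,b$ on $K$, the larger of $\max(a+b)$ and $\max(a-b)$ equals $\max(a+|b|)$, and the smaller is at least $\max(a-|b|)$. Hence, conditionally on $T$ and the other signs, replacing $\varepsilon_i|h_i|$ by $\varepsilon_ih_i$ does not decrease the expectation. Doing this for each $i\in T$ proves (8).

*Step 2: the maximum over $K$.* Let $W=\|H\varepsilon\|_\infty$. Then $\|M\varepsilon\|^2=t+\langle\varepsilon,H\varepsilon\rangle\le t(1+W)$. For every $h\in K$,

$$\langle\varepsilon,h\rangle=\langle M\varepsilon,Mh\rangle-\langle H\varepsilon,h\rangle\le\sqrt{t(1+W)}\,\|Mh\|+W\|h\|_1\le\tfrac1{40}+W.\tag{9}$$

*Step 3: a scalar moment bound.* Put $w_j=\|M_B\|^{-2}\sum_{i\in B}H_{ji}^2$. We have $w_j\le1$, because $\sum_{i\in B}H_{ji}^2\le\|M_B^\top M_j\|^2$. Also $\sum_{j>p}w_j\le\sum_{i,j}D_{ij}^2=p$, so $\sum_jw_j\le2p$.

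For $|x|\le1$, the power series gives $\cosh(16x)\le1+x^2\cosh16\le1+5\cdot10^6x^2$. By Maclaurin's inequality, Assumption 2.1 and (7),

$$\mathbb E\cosh\big(2\tau(H\varepsilon)_j\big)=\mathbb E\prod_{i\in T}\cosh\frac{16H_{ji}}\mu\le\Big(1+\frac{5\cdot10^6\,w_j\|M_B\|^2}{\mu^2|B|}\Big)^t\le e^{w_j/(20\mu)}.$$

By convexity, the last expression is at most $1+w_je^{1/(20\mu)}$. Therefore

$$\mathbb Ee^{2\tau W}\le2+2\sum_j\Big(\mathbb E\cosh\big(2\tau(H\varepsilon)_j\big)-1\Big)\le5p\,e^{1/(20\mu)}.$$

Combining this with (8), (9) and Markov's inequality,

$$\mathbb P\big(Z>\tfrac1{10}\big)\le5p\exp\Big(\frac1{20\mu}-\frac8\mu\Big(\frac1{10}-\frac1{100}-\frac1{20}\Big)\Big)=5p\,e^{-0.27/\mu}\le5p^{1-1/(4A_0)}.\qquad\square$$

## B. Proofs

### B.1. Proof of Theorem 2.1

Suppose that (6) holds for both supports, and let $\gamma=(\beta_*,\theta_*)$. Any other feasible point is $\gamma+h$ with $Mh=0$ and $h\ne0$. Then

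$$\|\gamma+h\|_1-\|\gamma\|_1\ge\|h\|_1-2\|h_{\mathcal S\cup\mathcal O}\|_1\ge\tfrac35\|h\|_1>0.\qquad\square$$

### B.2. Proof of Theorem 2.2

The sub-Gaussian tail bound and $p+n\le pn$ give

$$\mathbb P\big(\|M^\top z\|_\infty>\lambda/2\big)\le2(p+n)e^{-n\lambda^2/(8\sigma^2)}\le2p^{1-4(\lambda/\lambda_0)^2}.\tag{10}$$

We work on the event where $\|M^\top z\|_\infty\le\lambda/2$ and (6) holds for both supports. Write $k=s+o$, $\hat\gamma=(\hat\beta,\hat\theta)$ and $h=(\Delta,\Theta)$. In terms of the residual $r=z-Mh$, the optimality conditions for (1) are

$$|\langle M_j,r\rangle|\le\lambda,\qquad\hat\gamma_j\langle M_j,r\rangle=\lambda|\hat\gamma_j|\qquad\text{for all }j.\tag{11}$$

Since $Mh=z-r$, and $h_j=\hat\gamma_j$ outside $\mathcal S\cup\mathcal O$, it follows that

$$h_j\langle M_j,Mh\rangle+\tfrac\lambda2|h_j|\le2\lambda|h_j|\,\mathbf 1\{j\in\mathcal S\cup\mathcal O\}.\tag{12}$$

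First sum (12) over all $j$ and apply (6) to both supports:

$$\|Mh\|^2+\tfrac\lambda{10}\|h\|_1\le8\lambda(\sqrt s+\sqrt o)\|Mh\|\le\lambda\sqrt{128k}\,\|Mh\|.$$

This gives $\|Mh\|^2\le128k\lambda^2$. Using $ax-x^2\le a^2/4$, it also gives $\|h\|_1\le320k\lambda$. Thus (4) holds.

Next sum (12) over $j\le p$, and apply (6) with $T=\mathcal S$ to the vector $(\Delta,0)$:

$$\mathcal R+\langle D\Delta,\Theta\rangle+\tfrac{3\lambda}{10}\|\Delta\|_1\le8\lambda\sqrt{s\mathcal R}\le\tfrac12\mathcal R+32s\lambda^2.$$

As $|\langle D\Delta,\Theta\rangle|\le m\|\Delta\|_1\|\Theta\|_1$, we obtain

$$\mathcal R\le64s\lambda^2+2\|\Delta\|_1\big(m\|\Theta\|_1-\tfrac{3\lambda}{10}\big).$$

The last term is at most $m\|h\|_1^2/2\le51200\,mk^2\lambda^2$, which proves (3). If $mk\le1/1100$, it is nonpositive by (4).

Finally, (5) is immediate from (3) when $mk^2\le o$. Otherwise it follows from $s+mk^2\le(1+mk)(s+o)$. $\square$

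### B.3. Proof of Theorem 2.4

In these examples, the shrinkage of each nonzero coefficient has a small bias. A few special columns accumulate these biases. Their coefficients become large, and $\hat\theta$ absorbs the resulting misfit on a small set of rows.

*The coefficients and the noise.* Let $f\in\mathbb R^{3d^2}$ consist of $d^2$ copies of $(2,-1,-1)/(\sqrt6\,d)$. It is a centered unit vector with $\|f\|_\infty\le1/d$ and $\sum_if_i^3=1/(\sqrt6\,d)$. Let $\psi$ denote clipping to $[-\lambda,\lambda]$.

The nonzero entries of $\beta_*$ will be independent copies of a variable $\zeta$, independent of the noise. The outlier has a uniform position, a random sign and any magnitude. Let $V=\langle f,z'\rangle$, where $z'$ consists of $3d^2$ coordinates of $z$, and put

$$\nu=\lambda^{-1}\,\mathbb E\psi(\zeta+V).$$

In case (b), $V/\lambda\to0$ in probability, so $\nu\to1/4$.

In case (a), let $\xi_i$ equal $4/3$ with probability $1/3$ and $-2/3$ otherwise. This variable is centered and has third moment $16/27$. It satisfies the noise condition with $\sigma=1$ by Hoeffding's lemma. We take $\zeta=\pm a$ with equal probabilities, so that $\lambda\nu$ equals

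$$b(a):=\tfrac12\mathbb E\big[\psi(a+V)-\psi(a-V)\big]=\tfrac12\mathbb E\int_{-V}^V\mathbf 1\{|a+x|\le\lambda\}\,dx.$$

Fubini's theorem and $\mathbb EV=0$ give $\int_{\mathbb R}a^2b(a)\,da=\frac23\lambda\,\mathbb EV^3$. The function $b$ is even and vanishes outside $[-L,L]$, where $L=\lambda+\max|V|\le Cd/\sqrt n$. Since $\mathbb EV^3\ge c/(dn^{3/2})$, we can fix $a>0$ such that

$$\nu\ge\mathbb EV^3/L^3\ge c/d^4\ge c'/\log^8p.$$

*The design.* Put $q=p-d$. Divide the rows into $q$ blocks of size $3d^2$ and a last block of size $d^2$. Let $f_l$ be the copy of $f$ on block $l\le q$, and let $F=\sum_lf_l$.

On the last block we use a version of the Dirac comb [7]. Let $v_1,\dots,v_d$ be the columns of the Sylvester Hadamard matrix of order $d$, whose sum is $(d,0,\dots,0)$. Put

$$u_j=d^{-1}\,v_j\otimes(1,-1,\dots,1,-1)\in\mathbb R^{d^2}.$$

These vectors are centered and orthonormal, and $\|\sum_ju_j\|_1=d$. The columns of $D$ are $f_1,\dots,f_q$ and

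$$g_j=\sqrt{1-q\alpha^2}\,u_j+\alpha F,\qquad j\le d,\qquad\text{where }\alpha=\frac8{s\nu}.$$

Both $\alpha$ and $q\alpha^2$ are $O(p^{-1}\log^Cp)$, so for large $p$ these are centered unit vectors. Inner products between distinct columns equal $0$, $\alpha$ or $q\alpha^2$. Moreover $1/(2d)\le m\le1/d$, and $\|D\|\le1+\alpha\sqrt{qd}=O(1)$ in both cases. The design therefore has the stated properties.

*The lower bound.* Let $r$ be the residual of any solution of (1), and put $\Delta=\hat\beta-\beta_*$ and $t=\sum_{j\le d}\Delta_{q+j}$. By (11), $\|r\|_\infty\le\lambda$ and $|\langle g_j,r\rangle|\le\lambda$. Averaging the definition of $g_j$ over $j$ gives

$$|\langle F,r\rangle|\le2\lambda/\alpha=s\nu\lambda/4.\tag{13}$$

Use a superscript $l$ for restriction to block $l\le q$, and let $y^l=\beta_{*l}f+\theta_*^l+z^l$. Then

$$y^l-\alpha tf-r^l=\hat\beta_lf+\hat\theta^l.$$

Let $Q=\{v:|\langle f,v\rangle|\le\lambda,\ \|v\|_\infty\le\lambda\}$. By (11), $r^l$ belongs to $Q$ and maximizes $\langle\hat\beta_lf+\hat\theta^l,\cdot\rangle$ over $Q$. Hence $r^l=\Pi(y^l-\alpha tf)$, where $\Pi$ is the Euclidean projection onto $Q$. Since $\Pi$ is 1-Lipschitz,

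$$\langle F,r\rangle\ge\sum_{l\le q}\langle f,\Pi y^l\rangle-q\alpha|t|.\tag{14}$$

By (10), we may assume $\|M^\top z\|_\infty\le\lambda/2$. Put $V_l=\langle f,z^l\rangle$. On a block without the outlier, the projection of $y^l$ onto the slab $\{|\langle f,v\rangle|\le\lambda\}$ is

$$z^l+\big(\psi(\beta_{*l}+V_l)-V_l\big)f.$$

Its sup-norm is at most $\lambda/2+3\lambda/(2d)\le\lambda$, so it equals $\Pi y^l$. On the block containing the outlier we use only $|\langle f,\Pi y^l\rangle|\le\lambda$. In particular, it does not matter whether the noise is set to zero on $\mathcal O$. Thus the sum in (14) is within $2\lambda$ of

$$\sum_{l\in\mathcal S\cap[q]}\psi(\beta_{*l}+V_l)+\sum_{l\in[q]\setminus\mathcal S}V_l.$$

Given $\mathcal S$, this is a sum of independent variables. Its mean is $|\mathcal S\cap[q]|\,\nu\lambda\ge(s-d)\nu\lambda\ge3s\nu\lambda/4$, and its variance is at most $q\lambda^2$. Since $s\nu/\sqrt q\to\infty$, Chebyshev's inequality shows that the sum in (14) is at least $s\nu\lambda/2$ with probability tending to one.

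Together with (13), this gives

$$|t|\ge\frac{s\nu\lambda}{4q\alpha}=\frac{s^2\nu^2\lambda}{32q}.$$

The last block of rows alone now yields

$$\mathcal R\ge(1-q\alpha^2)\sum_{j\le d}\Delta_{q+j}^2\ge\frac{t^2}{2d}\ge\frac{\nu^4\lambda^2ms^2}{2048\log^4p}.$$

Substituting the bounds on $\nu$, and $m\asymp\log^{-2}p$ in case (a), proves both assertions. $\square$

**Remark B.1.** Example (a) can also be given more columns than rows. Replace $D$ by $\operatorname{diag}(D,D')$, where $D'$ is an $n\times3n$ matrix with centered columns, entries $\pm n^{-1/2}$, bounded norm and coherence $O(\sqrt{\log(n)/n})$. Independent random balanced sign columns have these properties with high probability.

Keep the support density $s/p$, and recompute $\lambda_0$, $a$ and $\alpha$ for the new dimensions. Problem (1) splits into two separate problems. With probability tending to one, at least $3s/4$ support points fall in $[q]$, which is all that the proof needs. The lower bound persists, while the size of the support grows only by a factor $O(\log^4p)$.
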